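# The Gain of Pushing Before the Request: Sharp Bounds for Energy Harvesting Small Cells with Long-Lived Contents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content push helps an energy harvesting small cell in two ways: one transmission reaches all users, and it can be made before anyone asks. We isolate the second effect in the model of Gong, Zhou, Zhou and Niu. Their optimal policy, which pushes contents in order of popularity, is compared with the best on-demand policy, which may broadcast a content only when it is requested. For i.i.d. energy arrivals and any popularity profile, on-demand service attains a fraction $2/(1+\theta)=0.7044\ldots$ of the served request rate of optimal push, where $\theta$ is the tribonacci constant. This holds up to an additive error $O(\tau T^{-1/6})$, where $T$ is the content lifetime and $\tau$ is the mean time to fill the battery. A two-level popularity profile shows that the constant is best possible. Conversely, push always attains half of the on-demand rate, which is also tight. With two-state Markov energy arrivals, the gain of push is unbounded.

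## I. Introduction

A small-cell base station (SBS) powered by harvested energy must match random supply to random demand through a finite battery. The GreenDelivery framework [1] lets the SBS push popular contents into user caches ahead of demand, so that energy available now serves requests made later.

Gong *et al.* [2], [3] formulate this as a Markov decision process (MDP), solve it by dynamic programming, and analyze threshold-based policies. Their experiments, like those in [1], show large gains over a baseline that only unicasts. Broadcasting a requested content is mentioned in [1] but is not analyzed. Proactive and reactive service have been compared without a battery, in terms of outage [4] and content freshness [5]. Constant-factor guarantees are known for online power control with a finite battery [6] and for selling a randomly replenished inventory [7]. In those two problems there is no cache, so one service does not satisfy later requests.

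A unicast baseline leaves open how much of the gain comes from acting early. An SBS could instead wait for a request and answer it by broadcast, keeping the benefit of multicast without anticipating anything. We ask how much such an SBS can lose against the optimal policy of [3]. We know of no earlier bound on this ratio.

The obvious conversion is to postpone each push until the first request for that content. An argument of this kind is used in [5]. Here it fails, because the battery would have to hold the energy of all postponed pushes, whereas it may hold only one. Our contributions are the following.

- For i.i.d. energy arrivals, we convert the optimal push policy into an on-demand policy with the same battery. It keeps a fraction $c=0.7044\ldots$ of the served requests, up to an additive error that vanishes as the content lifetime grows with the battery filling time fixed.
- We show that $c$ cannot be improved over general popularity profiles. In this limit, the largest gain of push over on-demand service is therefore $1/c=1.4196\ldots$.
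- We show that the largest gain in the opposite direction is $2$, and that the gain of push is unbounded for Markov energy arrivals.

Section II gives the model. Section III constructs the on-demand policy, and Section IV proves the complementary bounds. Section V evaluates one of them, and Section VI concludes.

## II. System Model and Problem Formulation

We use the discretized model of [3], with an arbitrary popularity profile in place of the Zipf law.

### A. Content Request and Popularity Model

There are $N$ ranked contents. Each slot has at most one request, independently of other slots. The request is for rank $i$ with probability $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_N\ge0$ and $p_u=\sum_i\lambda_i\in(0,1]$. Write $[k]=\{1,\dots,k\}$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. The ranks cached by the users form a set $S$. A request for a rank in $S$ is a *hit* and is served at no cost.

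At the end of a slot, with probability $p_c>0$, a uniformly selected content is removed. The contents below it move up one rank, and a new uncached content enters at rank $N$. As in the transition law of [3], a content is not removed in the slot in which it is broadcast: if it is selected, no update occurs. Put $\delta=p_c/N$. We call $T=1/\delta$ the *content lifetime*.

### B. Action and Energy Model

After observing the request, the SBS takes one of three actions.

- It sleeps.
- It unicasts the requested uncached content at an observed cost $Q\in\{1,\dots,E_p\}$. The costs are i.i.d., independent of the ranks, and represent user locations.
- It broadcasts an uncached content at cost $E_p$. The content joins $S$, and the current request is served if it is for that content.

The energy spent cannot exceed the battery level $E$. The next level is $\min\{B,E-\text{spent}+A\}$, where $B\ge E_p$ is the integer capacity. The harvests $A$ are nonnegative integers, not identically zero, and independent of requests and updates. They are i.i.d. except in Section IV-C. Let $\tau\ge1$ be the mean number of slots needed to harvest $B$ units.

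### C. Problem Formulation

The *service rate* of a policy is the long-run mean number of requests per slot served by a hit or a transmission. The blocking probability of [3] is $p_u$ minus this rate. We compare the optimal rates of three classes of causal policies.

- $R_P$ is optimal among **push policies**, which broadcast only the most popular uncached content. Then $S=[C]$ for some $C$. This is the problem solved in [3].
- $R_D$ is optimal among **on-demand policies**, which broadcast only the content currently requested.
- $R_*$ is optimal among all policies.

Each class defines a finite MDP and has an optimal stationary policy [8]. The rate of a finite-memory policy is its mean reward under an invariant law, which we call the steady state. Balancing arrivals to and departures from the cache gives, in steady state,

$$\text{broadcast rate}=\delta\,\mathbb E|S|.\tag{1}$$

Let $\theta=1.83928\ldots$ be the real root of $\theta^3=\theta^2+\theta+1$. We use the constants

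$$c=\frac{2}{1+\theta}=(\theta-1)^2\approx0.7044,\qquad t=1-c=\theta^{-2}\approx0.2956,\qquad \kappa=\frac{\theta-1}{\theta^2}\approx0.2481 .$$

## III. On-Demand Policy with Finite Battery Capacity

The policy simulates the optimal push policy. Whenever the simulation pushes, the SBS stops the simulated clock and waits for a real request on which to spend the energy. At most one push is ever outstanding, so no extra battery is needed. Long waits catch more popular contents but slow down all other service. The constant $c$ comes from balancing these two effects.

In this section and Appendices A–D, the constants in $O(\cdot)$ are absolute. Set $L=\lfloor T^{1/6}\rfloor$. For the construction and its lemmas, assume $L\ge\max\{3,\tau\}$.

### A. Sampling the Optimal Push Policy

The cache level of an optimal policy may fluctuate widely. We first extract a short run that stays near one level. Fix an optimal stationary push policy.

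**Lemma 1.** *There are an integer $n_0$ and a law $\mu$ on states $(E,C)$, supported on $n_0\le C<n_0+L^3$, with the following property. Started from $\mu$ and run for $L$ slots, the policy serves at least $LR_P-2$ requests in expectation, and $\mathbb E[C_L-C_0]\ge-1$.*

*Proof:* See Appendix A.

For this run, define in turn

$$P=\frac{1+\mathbb E[\text{number of pushes}]}{L+2\tau},\qquad K=\min\{N,\lfloor TP\rfloor\},\qquad H=\lambda([K]),$$

$$U=\frac{\mathbb E[\text{number of unicasts of ranks } i>K]}{L+2\tau}.$$

**Lemma 2.** *We have $\frac1{3L}\le P\le1$, $1\le K\le TP$, $U\le p_u-H$, and*

$$H+U\ge R_P-O(\tau/L).$$

*Proof:* See Appendix B.

### B. Pause-and-Wait Policy

The policy broadcasts only ranks in $[K]$. Since ranks only improve, $S\subseteq[K]$ at all times. Let $J=\min\{K,L^3\}$, and define

$$D=[K]\setminus(S\cup[J]),\qquad M=\lambda(D),\qquad Y=H-M,\qquad M_0=\lambda([J]\setminus S).$$

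The hit probability is $Y-M_0$. The top $J$ ranks are separated only because their popularities may be large. We will show that they are rarely missed. Set

$$\nu=\min\{M+U,\ \max\{M,\ cP/t\}\},\qquad w=\frac{P}{P+\nu},\qquad \omega=\min\{M/Y,\,5\}.\tag{2}$$

---

**Algorithm 1: Pause-and-wait policy**

Repeat the following frame.

1. Sleep until $B$ units have been harvested during this step.
2. Perform a WAIT.
3. Sleep until $B$ units have been harvested during this step.
4. Draw a virtual state from $\mu$ and simulate $L$ slots of the push policy. Feed it the real requests (rank and cost) and harvests, and draw its updates privately.
   - If it unicasts a rank $i>K$, do the same.
   - If it pushes, sleep in this slot and then perform a WAIT. As the harvest of this virtual slot, use the harvest in the last slot of the WAIT.
   - Otherwise, sleep.

WAIT: In each slot, broadcast the requested content if it is uncached and has rank at most $K$. If its rank exceeds $K$, unicast it with probability $(\nu-M)/(p_u-H)$. Stop after the slot containing the first transmission.

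---

The unicast probability is valid because $0\le\nu-M\le U\le p_u-H$. A slot of a wait ends that wait with probability $\nu+M_0\le1$.

The real battery is full at the start of Steps 2 and 4. By induction over virtual slots, it never falls below the virtual battery, so the policy is feasible. A wait ends independently of the harvest in its last slot, so the virtual run has exactly the law in Lemma 1.

Call the slots outside waits *run slots*. On average, a frame contains $L+2\tau$ run slots, $P(L+2\tau)$ waits, and $U(L+2\tau)$ unicasts in run slots.

### C. Performance Guarantee

The next lemma gives the service rate and a constraint imposed by the cache dynamics. It does not require the cache to concentrate around an equilibrium.

**Lemma 3.** *In steady state, the service rate $R$ of Algorithm 1 satisfies*

$$R\ge\mathbb E[Y+(1-w)(U+P)]-O(1/L),\tag{3}$$

*and*

$$H\,\mathbb E[wM(1+\omega)]\le HP+O(L^{-2}).\tag{4}$$

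*Proof:* See Appendix C.

**Lemma 4.** *For all $P,H>0$, $U\ge0$ and $0\le M<H$, the quantities in (2), with $Y=H-M$, satisfy*

$$Y+(1-w)(U+P)\ \ge\ c(H+U)+\kappa H\Big(1-\frac{wM(1+\omega)}{P}\Big).\tag{5}$$

*Proof:* See Appendix D.

**Theorem 1.** *For every instance with i.i.d. energy arrivals,*

$$R_D\ \ge\ \frac{2}{1+\theta}\,R_P-O\big(\tau T^{-1/6}\big),$$

*where the implied constant is absolute.*

*Proof:* If $L<\max\{3,\tau\}$, then $\tau T^{-1/6}\ge1/4$ and the claim is trivial. Otherwise, take expectations in (5). By (4) and $P\ge1/(3L)$, the last term has mean at least $-O(1/L)$. Hence (3) gives $R\ge c(H+U)-O(1/L)$, and Lemma 2 completes the proof. ∎

The bound is uniform over popularity profiles and unicast cost distributions. The battery and the harvest law enter only through $\tau$. We have not optimized the exponent $1/6$, and the theorem is informative only when $\tau T^{-1/6}$ is small relative to $R_P$.

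## IV. Tightness and Limits of the Guarantee

### A. Largest Gain of Push

Fix $\rho>1$ and $1<\alpha\le\rho^2$. For small $\varepsilon$ with $1/\varepsilon$ an integer, let $K=\varepsilon^2N$ be an integer and consider

$$B=E_p=1,\quad p_c=1,\quad A\sim\text{Bernoulli}(\alpha\varepsilon^2),\quad \lambda_i=\begin{cases}\rho\delta,&i\le K,\\ \varepsilon\delta,&i>K.\end{cases}\tag{6}$$

A popular content receives $\rho$ requests per lifetime. The harvest is $\alpha$ times the energy needed to keep all popular contents cached. Unicast and broadcast cost the same, as in the case studies of [1].

**Theorem 2.** *For the instances (6),*

$$\limsup_{\varepsilon\to0}\ \limsup_{N\to\infty}\frac{R_D}{R_P}\le\Gamma(\alpha,\rho):=\frac{\alpha+\rho-2\sqrt\alpha+\alpha/\rho}{\alpha+\rho-1},$$

*and $\Gamma(\theta^2-1,\theta+1)=c$. Moreover, for every $\eta>0$ there are instances with uniform popularity, a fixed battery and a fixed harvest law for which $\limsup_{N\to\infty}R_D/R_P\le3/4+\eta$.*

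*Proof:* See Appendix E.

For fixed small $\varepsilon$, the time $\tau$ does not depend on $N$, and the proof shows that $R_P$ stays bounded away from zero. Hence the constant in Theorem 1 is best possible. The push policy used in the proof is a threshold-based policy of the kind proposed in [3].

### B. Largest Gain of On-Demand Service

An on-demand broadcast serves a request and fills the caches at the same time. This can double the service rate, but it can do no more.

**Theorem 3.** *For every instance with i.i.d. energy arrivals, $R_D\le R_*\le2R_P$. With uniform popularity, $p_u=p_c=1$, $B=E_p=1$ and $A\sim\text{Bernoulli}(a)$, we have $R_P\le a+1/N$ and $R_D\ge2a(1-a)$.*

*Proof:* See Appendix F.

Thus, along any sequence of instances with $\tau T^{-1/6}=o(R_P)$, every limit point of $R_P/R_D$ lies in

$$\Big[\tfrac12,\ \tfrac{1+\theta}{2}\Big]=[0.5,\ 1.4196\ldots],$$

and neither endpoint can be improved. Theorems 1 and 3 also give

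$$R_*\le(1+\theta)R_D+O(\tau T^{-1/6}).$$

So the gain over on-demand service remains bounded in this limit even when any content may be broadcast at any time.

### C. Correlated Energy Arrivals

Algorithm 1 can pause because the harvest after a pause has the same law as before it. Without independence, no constant-factor guarantee holds. In the next theorem, the MDP state also includes the last harvest.

**Theorem 4.** *For every $\eta\in(0,1/2)$ there is a stationary two-state Markov harvest process, not depending on $N$, with the following property. For $B=E_p=1$, uniform popularity and $p_u=p_c=\eta/2$,*

$$\limsup_{N\to\infty}R_D/R_P\le6\eta .$$

*Proof:* See Appendix G.

## V. Numerical Results

The table evaluates the upper bound $\Gamma(\alpha,\rho)$ of Theorem 2. It involves no simulation.

| | $\rho=2$ | $\rho=\theta+1$ | $\rho=6$ | $\rho=20$ |
|---|---|---|---|---|
| $\alpha=1.5$ | 0.72 | 0.72 | 0.82 | 0.93 |
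| $\alpha=\theta^2-1$ | 0.74 | **0.70** | 0.77 | 0.91 |
| $\alpha=4$ | 0.80 | 0.73 | 0.74 | 0.88 |

The worst case has about $2.84$ requests per popular content, and about $2.38$ times the energy needed to keep those contents cached. The bound approaches one as $\rho$ grows with $\alpha$ fixed.

## VI. Conclusion

With i.i.d. energy and long-lived contents, optimal popularity-ordered push serves asymptotically between $1/2$ and $1.4196\ldots$ times as many requests as optimal on-demand service. Both constants are sharp over general popularity profiles. A larger gain from acting early is possible when the energy source has memory.

Two constants remain undetermined. For Zipf profiles, including skew zero, the largest limiting value of $R_P/R_D$ lies between $4/3$ and $(1+\theta)/2$. For general profiles, the largest limiting value of $R_*/R_D$ lies between $(1+\theta)/2$ and $1+\theta$.

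## Appendix A: Proof of Lemma 1

Run the optimal push policy in steady state. Partition the integers into blocks $\mathcal I=[s+jL^3,s+(j+1)L^3)$, $j\in\mathbb Z$. We have $|C_L-C_0|\le L$. Averaging over $s\in\{0,\dots,L^3-1\}$ therefore gives a shift for which $C_0$ and $C_L$ lie in different blocks with probability at most $L^{-2}$.

Let $\pi_{\mathcal I}$ be the projection onto the closed interval with the endpoints of $\mathcal I$. The sum

$$\sum_{\mathcal I}\Big|\mathbf 1\{C_0\in\mathcal I\}(C_L-C_0)-\big(\pi_{\mathcal I}(C_L)-\pi_{\mathcal I}(C_0)\big)\Big|$$

vanishes when the two levels share a block, and is at most $2L$ otherwise. By stationarity, $\mathbb E[\pi_{\mathcal I}(C_L)-\pi_{\mathcal I}(C_0)]=0$. Hence

$$\sum_{\mathcal I}\big|\mathbb E[(C_L-C_0)\mathbf 1\{C_0\in\mathcal I\}]\big|\le2/L.$$

The blocks with $\mathbb E[C_L-C_0\mid C_0\in\mathcal I]<-1$ thus have total probability at most $2/L<1$. They contribute at most $2$ to the expected number $LR_P$ of served requests. Some other block of positive probability therefore has conditional expectation at least $LR_P-2$. Let $\mu$ be the steady-state law conditioned on that block. ∎

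## Appendix B: Proof of Lemma 2

The numerator of $P$ lies in $[1,L+1]$, and its denominator lies in $[L+2,3L]$. This gives the bounds on $P$. It also gives $TP\ge L^5/3$, so $K\ge1$. A rank $i>K$ is requested with probability $p_u-H$ per slot, so $U\le p_u-H$.

By Lemma 1,

$$\mathbb E[\text{number of pushes}]=\mathbb E[C_L-C_0]+\delta\sum_{k<L}\mathbb EC_k\ge-1+\delta L(n_0-L).$$

Thus $n_0\le TP(1+2\tau/L)+L$.

Put $n_1=\min\{N,n_0+L^3+L\}$. A request served in the run has rank at most $K$, or is a unicast counted in $U$, or has rank in $(K,n_1]$. If the last range is nonempty, then $K=\lfloor TP\rfloor\ge L^5/3-1$. Since $\lambda_i\le1/K$ for $i>K$, the popularity of that range is at most

$$\frac{n_1-K}{K}\le\frac{1+2\tau(K+1)/L+L^3+2L}{K}=O(\tau/L).$$

Therefore $LR_P-2\le LH+(L+2\tau)U+O(\tau)$. Divide by $L$ and use $U\le1$. ∎

## Appendix C: Proof of Lemma 3

Let $I$ indicate that the current slot belongs to a wait. Let $\Delta$ denote a one-slot increment, and let $\mathcal F$ denote the state before the request, including the controller's memory. Put $z=\delta|D|\le P$, and read $M^2/z$ as zero when $D$ is empty. Note that $\delta\le L^{-6}$ and $\delta J\le L^{-3}$.

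*Step 1: The cache moves slowly.* We have $Y=\lambda(S\cup[J])$. Broadcasting $i\in D$ adds $\lambda_i$ to $Y$. Since surviving contents only move up, removing rank $j$ lowers $Y$ by at most $\lambda_j\mathbf 1\{j\in S\cup[J]\}$. By Cauchy–Schwarz,

$$\mathbb E[\Delta Y\mid\mathcal F]\ge I\sum_{i\in D}\lambda_i^2-\delta Y\ge\delta\big(IM^2/z-Y\big).\tag{7}$$

The negative part of $\Delta Y$ has mean at most $\delta$, and $\mathbb E\Delta Y=0$.

If $J=K$, then $Y$ is constant. Otherwise $\lambda_{J+1}\le L^{-3}$. With $S'$ the cache after the action, an update at rank $j$ changes $Y$ by

$$\sum_{i\ge\max\{j,J+1\}}\lambda_i\big(\mathbf 1_{S'}(i+1)-\mathbf 1_{S'}(i)\big).$$

Summation by parts bounds this by $\lambda_{J+1}$ in absolute value. Also, a broadcast and an update each change $|D|$ by at most one. Hence

$$\mathbb E|\Delta Y|\le2\delta,\qquad|\Delta Y|\le2L^{-3},\qquad|\Delta z|\le2\delta.\tag{8}$$

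The set $S\cap[J]$ changes only through a broadcast into $[J]$ or an update in $[J]$. Such an update has probability at most $\delta J$. It is the only way the size of the set can fall, and the size then falls by at most one. So

$$\mathbb E[IM_0]\le L^{-3},\qquad\mathbb E|\Delta M_0|\le2L^{-3}.\tag{9}$$

*Step 2: Averaging over frames.* We use a perturbed test function, in the spirit of [9]. Let $\Psi$ be the expected number of uncompleted waits in the current frame, minus $P$ times the expected number of uncompleted run slots in it. Both expectations are conditional on the controller's memory.

Both terms lie in $[0,L+1]$, so $|\Psi|\le L+1$. By the definition of $P$, we have $\Psi=0$ at frame boundaries. It follows that

$$\mathbb E[\Delta\Psi\mid\mathcal F]=P(1-I)-(\nu+M_0)I.$$

For any function $g$ of $S$, the identity $\mathbb E\Delta(g\Psi)=0$ now gives

$$\Big|\mathbb E\big[g\,\big(P(1-I)-(\nu+M_0)I\big)\big]\Big|\le(L+1)\,\mathbb E|\Delta g|.\tag{10}$$

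Taking $g=1$ shows that waits serve requests at rate $P\,\mathbb E[1-I]$. The same construction, with run-slot unicasts in place of waits and $U$ in place of $P$, shows that those unicasts have rate $U\,\mathbb E[1-I]$. Thus

$$R=\mathbb E[Y-M_0+(1-I)(U+P)].\tag{11}$$

Taking $g=M_0$ and using (9) gives $P\,\mathbb E[(1-I)M_0]=O(L^{-2})$. Therefore $\mathbb EM_0=O(1/L)$.

Next take $g=\phi w/P$, where $\phi$ is a function of $S$. Since $P(1-I)-\nu I=(P+\nu)(w-I)$, we get

$$|\mathbb E[\phi(I-w)]|\le3L\Big((L+1)\,\mathbb E|\Delta(\phi w)|+L^{-3}\|\phi w\|_\infty\Big).$$

As functions of $Y$, the quantities $w$, $M$ and $H\omega$ are bounded by $5$ and are Lipschitz with constants $3L$, $1$ and $36$, respectively. By (8),

$$\mathbb E[\phi I]=\mathbb E[\phi w]+O(L^{-2})\quad\text{for }\phi\in\{1,\ M,\ HM\omega,\ z/w\}.\tag{12}$$

The case $\phi=1$, together with (11), proves (3).

*Step 3: The cache constraint.* The function $\gamma(Y)=Hw\omega^2$ is nonnegative and $O(L)$-Lipschitz. Let $G$ be an antiderivative. Taylor's formula and (8) give

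$$0=\mathbb E\Delta G(Y)\ge\mathbb E[\gamma\,\Delta Y]-O(\delta L^{-2}).$$

By (7), $\mathbb E[\gamma(IM^2/z-Y)]\le O(L^{-2})$. The arithmetic–geometric mean inequality and $\omega Y\le M$ give

$$w\omega^2M^2/z\ge2M\omega-z/w,\qquad w\omega^2Y\le wM\omega.$$

Hence $H\,\mathbb E[2IM\omega-Iz/w-wM\omega]\le O(L^{-2})$. By (12),

$$H\,\mathbb E[wM\omega]\le H\,\mathbb Ez+O(L^{-2}).\tag{13}$$

Finally, (1) and $|S|\le K-|D|$ give $\mathbb E[IM]\le\delta K-\mathbb Ez\le P-\mathbb Ez$. By (12),

$$\mathbb E[wM]\le P-\mathbb Ez+O(L^{-2}).$$

Multiplying by $H\le1$ and adding (13) proves (4). ∎

## Appendix D: Proof of Lemma 4

By homogeneity, take $P=1$. Put

$$y=Y/H,\qquad \beta=wM\in[0,1),\qquad \zeta=1+\omega=\min\{1/y,6\}.$$

The left side of (5) minus the right side is

$$F=(t-w)U+1-w+HX,\qquad X=y-c-\kappa+\kappa\beta\zeta .$$

We first show that

$$wHX\ge-\min\{\beta(1-\beta),\,ct\}.\tag{14}$$

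If $M=0$, then $X=t-\kappa>0$. Otherwise $wH=\beta/(1-y)$, and (14) follows from two inequalities.

(i) $X+(1-\beta)(1-y)\ge0$. The left side equals $t-\kappa+\beta(y+\kappa\zeta-1)$. Here $t-\kappa>0.04$ and $y+\kappa\zeta\ge\min\{2\sqrt\kappa,6\kappa\}>0.99$.

(ii) $\beta X+ct(1-y)\ge0$. The left side equals

$$\kappa\zeta\beta^2-(c+\kappa-y)\beta+ct(1-y).$$

This is nonnegative if $y\ge c+\kappa$. For $y<c+\kappa$, it suffices to check the discriminant condition

$$(c+\kappa-y)^2\le4\kappa ct\,\zeta(1-y).$$

If $y\le1/6$, the right side is at least $20\kappa ct>1$, and the left side is less than $1$. If $y>1/6$, then $\zeta=1/y$. Put $y_0=1-1/\theta$, so that $\kappa=y_0(1-y_0)$, $c=y_0+\kappa$ and $ct=y_0^2$. Comparing coefficients gives

$$y(c+\kappa-y)^2-4\kappa ct(1-y)=(y-y_0)^2(y-4\kappa).$$

This is nonpositive because $y<c+\kappa<4\kappa$. Thus (14) holds.

There are three cases in (2).

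1. If $\nu=M\ge c/t$, then $w\le t$ and $\beta=1-w$. By (14), $HX\ge-(1-w)$, so $F\ge0$.
2. If $\nu=c/t$, then $w=t$. By (14), $HX\ge-c$, so $F\ge0$.
3. If $\nu=M+U\le c/t$, then $wU=1-w-\beta$ and $t\le w\le1-\beta$. Therefore
$$wF=\big[t(1-w)+\beta(w-t)\big]+wHX.$$
For fixed $\beta$, the bracket is affine in $w$. It equals $ct$ at $w=t$ and $\beta(1-\beta)$ at $w=1-\beta$. By (14), $F\ge0$. ∎

## Appendix E: Proof of Theorem 2

Here constants may depend on $\alpha$ and $\rho$. The term $o(1)$ refers to $N\to\infty$ followed by $\varepsilon\to0$. Put $a=\alpha\varepsilon^2$, and note that $\delta K=\varepsilon^2$.

For a stationary policy in steady state, let $e=\Pr(E=1)$ and let $r$ be the rate of all transmissions. A harvested unit is stored exactly when the battery is empty after the action. Hence

$$r=a(1-e+r)\le a.\tag{15}$$

*Lower bound for push.* When the battery is full, push if $C<K$, and otherwise unicast any uncached request. Let $V=K-C-E+1$. Let $\ell_k$ indicate that a rank in $[K]$ is selected for removal in slot $k$. Considering $C<K$ and $C=K$ separately gives

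$$V_{k+1}\le\max\{V_k+\ell_k-A_k,\ 2\}.\tag{16}$$

The increments $\ell_k-A_k$ have negative mean, and their joint law does not depend on $N$. Iterate (16) backwards, as in Loynes [10]. This bounds $V-2$ by the supremum of their backward partial sums, which is finite almost surely. So $V$ is tight uniformly in $N$, and $\mathbb EC/K\to1$. The hit rate therefore tends to $\rho\varepsilon^2$.

A full battery is used with probability at least $\varepsilon(1-\varepsilon^2)$. By (15), $e=O(\varepsilon)$ and $r\ge a(1-O(\varepsilon))$. By (1), pushes have rate at most $\varepsilon^2$. All other transmissions are unicasts, so

$$R_P/\varepsilon^2\ge\rho+\alpha-1-o(1).\tag{17}$$

*Upper bound for on-demand service.* Take an optimal stationary on-demand policy, and let $x=|S\cap[K]|/K$. By (1), hits outside $[K]$ have rate at most $\varepsilon r$. By (15),

$$R_D/\varepsilon^2\le\alpha(1-e)+\rho\,\mathbb Ex+o(1).\tag{18}$$

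We must account for cached contents that climb into $[K]$. In each slot, a cached content of rank $j$ is removed with probability $\delta$ and moves up with probability at most $(j-1)\delta$. From rank $j\ge K$, it therefore reaches rank $K$ with probability at most $K/j$.

Rank $i>K$ is broadcast at rate at most $\varepsilon\delta$, and the content has rank at least $i-1$ after that slot. So cached contents climb into $[K]$ at a rate

$$\varphi\le\sum_{i>K}\varepsilon\delta\,\frac{K}{i-1}\le\varepsilon^3\big(1+2\ln(1/\varepsilon)\big).$$

Apart from this inflow, the conditional drift of $Kx$ is at most $\varepsilon^2(\rho E(1-x)-x)$. Also, $|\Delta x|\le2/K$. Apply stationarity and Taylor's formula to $-K\ln(1+\sqrt\varepsilon-x)$ to get

$$0\le\varepsilon^2\Big(\rho e-\mathbb E\frac{x}{1+\sqrt\varepsilon-x}\Big)+\frac{\varphi}{\sqrt\varepsilon}+\frac{2}{K\varepsilon}.$$

By Jensen's inequality, $\mathbb Ex\le\rho e/(1+\rho e)+o(1)$, uniformly in $e$. Substituting in (18),

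$$\frac{R_D}{\varepsilon^2}\le\max_{0\le e\le1}\Big[\alpha(1-e)+\frac{\rho^2e}{1+\rho e}\Big]+o(1)=\alpha+\rho-2\sqrt\alpha+\frac\alpha\rho+o(1).\tag{19}$$

The maximum is attained at $e=1/\sqrt\alpha-1/\rho$. Dividing (19) by (17) gives the bound $\Gamma$.

For $\rho=\theta+1$ and $\alpha=\theta^2-1$, we have $\sqrt\alpha=\theta^2-\theta$ and $\alpha/\rho=\theta-1$. Using $\theta^3=\theta^2+\theta+1$,

$$\Gamma=\frac{-\theta^2+4\theta-1}{\theta^2+\theta-1}=\frac{2}{1+\theta}.$$

*Uniform popularity.* Keep the same battery and harvest law, but take $K=N$, $p_c=\varepsilon^2$ and $\lambda_i=2\delta$. Again $\delta K=\varepsilon^2$. The argument based on (16) gives $R_P\to2\varepsilon^2$. The proof of (19) applies with $\rho=2$ and $\varphi=0$. Its right side tends to $3/2$ as $\alpha\downarrow1$, which gives the ratio $3/4$. ∎

## Appendix F: Proof of Theorem 3

For an optimal unrestricted policy, write $R_*=R_{\rm tx}+R_{\rm hit}$, according to whether a request is served by a transmission or a hit. We construct two push policies. Each simulates the optimal policy on the real requests and harvests, and spends no more than the simulation in any slot. Both are therefore feasible.

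The first draws simulated updates privately and never pushes. It unicasts whenever the simulation serves a request by a transmission. Its rate is $R_{\rm tx}$.

The second pushes whenever the simulation broadcasts. If its cache size $C$ equals the simulated size $|S|$, both systems lose a cached content with probability $\delta C$. Draw the simulated update conditionally on whether the real system has such a loss. This preserves both the law of the simulation and the equality $C=|S|$. Since $\lambda([C])\ge\lambda(S)$, its rate is at least $R_{\rm hit}$. Hence $R_*\le2R_P$.

In the stated example, $\lambda_i=\delta$, so by (1) the hit rate equals the broadcast rate. Under a push policy, the content being pushed is also the one requested with probability at most $1/N$ per slot. Transmissions have rate at most $a$, so $R_P\le a+1/N$.

Now broadcast every uncached request whenever the battery is full. There is a request in every slot, so a full battery goes unused only on a hit. In the notation of (15), $e-r\le r\le a$. Hence $r\ge a(1-a)$, and the service rate is $2r\ge2a(1-a)$. ∎

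## Appendix G: Proof of Theorem 4

Let $A_k\in\{0,1\}$ move from $0$ to $1$ with probability $\eta^2$, and from $1$ to $0$ with probability $\eta(1-\eta)$. Its stationary mean is $\eta>p_c$. The argument based on (16), with $K=N$, needs only stationary ergodic increments of negative mean. Thus $R_P\to p_u=\eta/2$.

An on-demand transmission needs a request. Transmissions in slots with $A_{k-1}=1$ therefore have rate at most $\eta p_u$. Since $B=1$, each maximal run of slots with $A_{k-1}=0$ contains at most one transmission. Such runs begin at rate at most $\eta^2$. The total transmission rate is thus at most $3\eta^2/2$.

Since $\lambda_i=\delta$, the hit rate equals the broadcast rate by (1). Hence $R_D\le3\eta^2$, and the claim follows. ∎
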